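# Thompson Sampling Without Optimism Is No-Regret in Unknown Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *unknown game*, a player sees her opponents' actions and a noisy value of her own payoff. Existing counterexamples suggest that Thompson sampling (TS) needs added optimism in this setting. We study TS in its plainest form: draw one payoff matrix from the posterior, and best respond to the opponents' past play. For every nonsingular Gaussian prior, this parameter-free rule is Hannan consistent in every finite game, even against opponents who know the game. Its regret is at most $T(\log T)^{-1/2+o(1)}$, and this rate is sharp. When the entries are independent and the opponents have no private knowledge of them, its Bayesian regret is $\tilde O(\sqrt{KT})$, where $K$ counts the player's own actions. This bound is optimal and does not depend on the number of opponents. In the same setting, per-round optimism can cost $\Omega(T^{3/4})$. A Hedge variant is no-regret for every bounded prior, uniformly in the number of opponents, with tight exponent $2/3$. We also prove a conjecture of Li, Liu, Pu, Liang and Luo on the failure of TS with regret matching.

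## 1 Introduction

Drivers choosing routes, firms setting prices and radars choosing frequencies can often see what the other parties did, but learn their own payoffs only by trial. Sessa et al. (2019) model such problems as unknown games. Their algorithm estimates the payoff function and feeds upper confidence bounds (UCB) to Hedge.

Posterior sampling is the usual alternative to confidence bounds, but the evidence on it in games has been discouraging. O'Donoghue et al. (2021) show that playing a minimax strategy of a sampled game can incur linear regret. Li et al. (2024) show that feeding posterior samples to regret matching (RM) can also do so. Their remedy, optimistic Thompson sampling (OTS), takes the maximum of many samples. In a matrix game its regret bound is $\tilde O(\sqrt{K|\mathcal B|T})$, where the opponents' joint action set $\mathcal B$ is exponentially large in the number of players.

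This leaves two questions. Can posterior sampling be no-regret without optimism? Can it avoid the dependence on $|\mathcal B|$, which Li et al. call the curse of multi-player? Both answers are yes, provided that each new sample is used to evaluate the *entire* past. Our contributions are as follows.

- ***Consistency without optimism***: Fictitious play on one posterior sample is Hannan consistent, with no bonus, variance inflation or learning rate. We determine its worst-case regret up to a factor $(\log\log T)^2$ (Theorem 3.3).
- ***No curse of multi-player***: The same rule has optimal Bayesian regret $\tilde O(\sqrt{KT})$ in Gaussian matrix games, for any number of opponents (Theorem 3.4). Per-round optimism provably does not (Proposition 3.2).
- ***General priors***: With Hedge in place of fictitious play, one sample per round gives sublinear Bayesian regret for every bounded prior, with no information-gain term (Theorem 3.5).

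| Prior | Opponent | Earlier bounds, with optimism | One replayed sample (this paper) |
|---|---|---|---|
| Independent Gaussian entries | uninformed | $\tilde O(\sqrt{K\lvert\mathcal B\rvert T})$ | $\tilde O(\sqrt{KT})$, optimal |
| Bounded, independent columns | uninformed | polynomial in $\lvert\mathcal B\rvert$ | $\tilde O(\sqrt{KT})$ |
| Bounded, arbitrary | uninformed | polynomial in $\lvert\mathcal B\rvert$ | $\tilde O(K^{1/3}T^{2/3})$, tight in $T$ |
| Gaussian, with the game fixed | informed | $\tilde O(\sqrt T)$ | $T(\log T)^{-1/2+o(1)}$, tight |

*Table 1: Regret bounds. The first three rows concern Bayesian regret. "Optimal" means that the lower bound holds for all learners, and "tight" means that it holds for the algorithm.*

### 1.1 Related works

**Adversarial Bandits.** Exp3 and its variants attain $\tilde O(\sqrt{KT})$ regret through importance weighting (Auer et al., 2002). We claim no new minimax rate. Our subject is what posterior sampling itself achieves. TS attains that rate when it is given a correct prior over the whole reward sequence (Russo and Van Roy, 2016; Bubeck et al., 2015). In a game this requires knowing the opponent's strategy, whereas our learner has no model of the opponent.

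**Learning in Games.** With known payoffs, fictitious play becomes consistent when it is perturbed (Hannan, 1957; Kalai and Vempala, 2005) or when past rounds are subsampled (Li and Tewari, 2018). Gopalan (2013) and Lewi et al. (2020) analyze TS against adversaries under full information. With bandit feedback, both the center and the size of the posterior perturbation depend on the learner's own actions, so the opponent can manipulate them.

**Posterior Sampling & Opponent Awareness.** The closest works are the three discussed above. Abe et al. (2026) prove an $O(\sqrt T)$ cumulative duality gap for plain TS in zero-sum games with a unique equilibrium. There, a single draw determines both players' strategies. We control one player and bound her external regret against arbitrary opponents.

Section 2 gives the model, and Section 3 the algorithms and results. Section 4 outlines the analysis, Section 5 treats self-play, and Section 6 concludes. Complete proofs are in the appendices.

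## 2 Repeated bandit game

Alice has a finite action set $\mathcal A$ of size $K\ge2$. All other players are merged into one opponent, Bob, with a finite action set $\mathcal B$.

**Protocol.** Alice's payoff matrix $\theta\in\mathbb R^{\mathcal A\times\mathcal B}$ is unknown to her. In round $t=1,2,\dots$ the players simultaneously choose $A_t$ and $B_t$. Alice then observes $B_t$ and
$$Y_t=\theta(A_t,B_t)+\xi_t,\qquad \xi_t\sim N(0,1)\ \text{i.i.d.}$$
Let $H_t=(A_s,B_s,Y_s)_{s\le t}$. Bob chooses $B_t$ from $H_{t-1}$ and independent private randomness. He is *informed* if he may also use $\theta$, and *uninformed* otherwise. In both cases he can compute Alice's mixed strategy $p_t$.

Let $N_t(b)$ and $n_t(a,b)$ count the plays of column $b$ and of entry $(a,b)$ through round $t$. For any matrix $\vartheta$, write
$$G_t^\vartheta(a)=\sum_bN_t(b)\,\vartheta(a,b),\qquad G_t=G_t^\theta,\qquad v_t(a,b)=\frac1{1+n_t(a,b)}.$$

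**Posterior.** Alice starts from a prior $\Pi$ and forms
$$\Pi_t(d\vartheta)\propto\Pi(d\vartheta)\prod_{s\le t}\exp\big(-(Y_s-\vartheta(A_s,B_s))^2/2\big).$$
Its mean is denoted by $\mu_t$. The *standard prior* has i.i.d. $N(0,1)$ entries, and its posterior variances are $v_t$. If $\theta\sim\Pi$ and Bob is uninformed, then $\Pi_{t-1}$ is the conditional law of $\theta$ given $(H_{t-1},B_t)$.

**Performance Metric.** The regret is
$$R_T=\max_aG_T(a)-\sum_{t\le T}\theta(A_t,B_t).$$
Alice is *Hannan consistent* if $\limsup_T R_T/T\le0$ almost surely, for every $\theta$ and every informed opponent. Her *Bayesian regret* is $\mathbb ER_T$ when $\theta\sim\Pi$ and Bob is uninformed. This is the setting of the analysis of Li et al. (2024), which uses that $B_t$ is independent of $\theta$ given the history.

Throughout, $T\ge2$ and $Z\sim N(0,1)$. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

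## 3 Sample-then-Replay learning

### 3.1 Review of Full Information Feedback

Suppose that reward vectors $r_1,\dots,r_{t-1}\in\mathbb R^{\mathcal A}$ are known. Fictitious play chooses a maximizer of $\sum_{s<t}r_s$. Hedge (Freund and Schapire, 1997) and RM (Hart and Mas-Colell, 2000) start from the uniform distribution and use, respectively,
$$x_t\propto\exp\Big(\eta\sum_{s<t}r_s\Big),\qquad x_t\propto\Big(\sum_{s<t}\big(r_s-\langle x_s,r_s\rangle\mathbf 1\big)\Big)^+.$$
For rewards in $[-1,1]$, the regret of the mixed strategies of Hedge lies between $0$ and $(\log K)/\eta+\eta T/2$.

### 3.2 Challenges with Imagined Rewards

In the framework of Li et al. (2024), Alice builds an *imagined reward* vector $\tilde r_t$ after round $t$ and passes it to Hedge or RM. The vector is never revised.

Their TS and OTS use $\tilde r_t(a)=\psi(\max_{j\le M}\tilde\theta_t^j(a,B_t))$. Here the $\tilde\theta^j_t$ are independent draws from $\Pi_{t-1}$, and $\psi$ truncates at $1$ or clips to $[0,1]$. For $M=1$, they conjecture that RM has linear regret even when the prior and the likelihood are correct. This is true for every fixed $M$.

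**Proposition 3.1 (Failure of unrevised samples).** *Let $K=2$, let the prior be standard, and let Bob repeat one column. For every fixed $M\ge1$, RM with these imagined rewards has Bayesian regret at least $c_MT$, where $c_M>0$.*

Their guarantee for OTS lets $M$ grow at least like $K\sqrt t$. Such optimism has a cost of its own. To isolate that cost we omit the clipping, which presupposes payoffs in $[0,1]$. Under the standard prior, UCB and OTS then take the form
$$\tilde r_t(a)=\mu_{t-1}(a,B_t)+\zeta_t(a)\sqrt{v_{t-1}(a,B_t)},\tag{1}$$
where the $\zeta_t(a)$ are constants or freshly drawn variables, with mean $\beta_t\ge0$.

**Proposition 3.2 (Optimism suffers from the curse).** *Let $K=2$, let the prior be standard, and let Bob play uniformly at random on $\lceil\sqrt T\rceil$ columns. Suppose that $\beta_t$ is nondecreasing and $\beta_{\lceil T/2\rceil}\ge\beta_T/2\ge1/4$. If Alice's expected regret on the imagined rewards (1) is at most $T^{3/4}$, then for large $T$ her Bayesian regret is at least $cT^{3/4}$.*

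This covers both Hedge and RM. About $\frac12\log_2T$ opponents who toss fair coins are enough.

### 3.3 Remedy: Replaying the History Under One Sample

> **Algorithm 1: Sample-then-Replay**
>
> For $t=1,2,\dots$:
> 1. Draw one matrix $\tilde\theta_t\sim\Pi_{t-1}$.
> 2. Run a full-information rule on $\tilde\theta_t(\cdot,B_1),\dots,\tilde\theta_t(\cdot,B_{t-1})$, and play its next action $A_t$.
> 3. Observe $(B_t,Y_t)$ and update the posterior.

We study two instances, each of which needs only the counts $N_{t-1}$ for the replay.

- *Thompson fictitious play* (TFP) plays $A_t=\arg\max_aG_{t-1}^{\tilde\theta_t}(a)$, with $A_1$ uniform.
- *Thompson Hedge* draws $A_t\sim x_t^{\tilde\theta_t}$, where $x_t^\vartheta\propto\exp(\eta G_{t-1}^\vartheta)$.

TFP plays each action with the posterior probability that it is the best in hindsight so far. When $|\mathcal B|=1$, it is the rule of Thompson (1933).

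**Theorem 3.3 (Hannan consistency and its rate).**

*(a) Let $\Pi$ be Gaussian with nonsingular covariance, and fix any $\theta$. There is $C=C(\theta,\Pi)$ such that, for every informed opponent and every $T\ge16$, TFP satisfies*
$$\mathbb P\Big(\max_{t\le T}R_t>C\,\frac{T(\log\log T)^2}{\sqrt{\log T}}\Big)\le\frac C{\log^2T}.$$
*In particular, TFP is Hannan consistent.*

*(b) Let $\Pi$ be standard, and suppose that two columns of $\theta$ have unique and different best responses. There is $c=c(\theta)>0$ such that, for all large $T$, some informed opponent forces $\mathbb ER_T\ge cT/\sqrt{\log T}$ on TFP.*

Part (a) includes squared exponential and Matérn priors on finite sets. Part (b) includes almost every game without a dominant row.

**Theorem 3.4 (Optimal Bayesian regret for any number of opponents).**

*(a) Let the entries be independent Gaussians with variance $1$ and means in $[-1,1]$. For every $\mathcal B$ and every uninformed opponent, TFP satisfies*
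$$\mathbb ER_T\le C\sqrt{KT}\,\log^{5/2}(KT).$$

*(b) Let the prior be standard, $T\ge K$ and $|\mathcal B|\ge CT(\log K)/K$. Some i.i.d. opponent forces $\mathbb ER_T\ge c\sqrt{KT}/\log K$ on every learner.*

**Theorem 3.5 (General priors).** *Consider Thompson Hedge against an uninformed opponent. In (a)–(c), the prior is supported on $[-1,1]^{\mathcal A\times\mathcal B}$.*

*(a) If the columns are independent, a suitable $\eta(K,T)$ gives $\mathbb ER_T\le C\sqrt{KT\log K}\,\log T$.*

*(b) For every prior and $T\ge K$, a suitable $\eta(K,T)$ gives $\mathbb ER_T\le CK^{1/3}T^{2/3}\log T$.*

*(c) For $K=2$, every large $T$ and every $\eta>0$, there are a set $\mathcal B$, a prior and a fixed sequence of columns with $\mathbb ER_T\ge cT^{2/3}/\log^{1/3}T$.*

*(d) For a Gaussian prior with variances at most $1$ and maximum information gain $\gamma_T$, the Bayesian regret exceeds that of Hedge run on the true payoffs by at most $C\sqrt{\gamma_TT\log K}$.*

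Part (d) is a standard probability-matching argument. It shows that one sample per round already gives an information-gain bound of the kind proved for OTS.

**Remark 3.6.** Theorem 3.4 bounds the expectation of the signed regret, and it has no high-probability analogue. The proof of Theorem 3.3(b) gives a fixed sequence of columns with $\mathbb ER_T^+\ge c(\theta)T/\sqrt{\log T}$ on an open set of games. Optimism therefore retains a role: in a fixed game it gives $\tilde O(\sqrt T)$ regret with high probability, even against informed opponents (Sessa et al., 2019).

## 4 Regret analysis

The main difficulty is that TFP revises the past. One observation of entry $(a,b)$ changes the estimated payoff of all $N_t(b)$ earlier rounds in which $b$ was played.

To track these revisions we use the posterior value of the best action in hindsight, before and after each update:
$$\Psi_t^-=\int\max_aG_t^\vartheta(a)\,\Pi_{t-1}(d\vartheta),\qquad\Psi_t=\int\max_aG_t^\vartheta(a)\,\Pi_t(d\vartheta).$$
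Since $\Psi_0=0$, telescoping gives the following identity.

**Proposition 4.1 (Regret Decomposition).** *For every $t$,*
$$R_t=\underbrace{\sum_{s\le t}\big(\Psi_s^--\Psi_{s-1}-\theta(A_s,B_s)\big)}_{(I)}+\underbrace{\sum_{s\le t}(\Psi_s-\Psi_s^-)}_{(II)}+\underbrace{\max_aG_t(a)-\Psi_t}_{(III)}.$$

*Proof sketch for Theorem 3.3.* Term $(I)$ is $\tilde O(\sqrt T)$, because posterior uncertainty perturbs each cumulative payoff by at least order $\sqrt t$.

For the other terms we use that TFP limits its own uncertainty. If $N_t(b)\sqrt{v_t(a,b)}$ is much larger than $T/\sqrt{\log T}$, a Gaussian tail event of probability at least $T^{-1/2}$ overturns any deficit of row $a$. The entry is then sampled again while Bob keeps playing $b$. This bounds $(III)$ and the size of each revision in $(II)$. Convexity controls the drift of $(II)$.

For the lower bound, Bob first plays a column against which some row is sampled only $O(\log T)$ times. If Alice underestimates that row, he switches columns so that it becomes the best in hindsight. See Appendix B.

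*Proof sketch for Theorem 3.4.* Alice's action has the same conditional law as the true leader. Her loss relative to that leader is governed by the covariance between the current payoff and the standardized cumulative payoff:
$$\rho_t(a)=\frac{N_{t-1}(B_t)\,v_{t-1}(a,B_t)}{s_t(a)},\qquad s_t(a)^2=\sum_bN_{t-1}(b)^2\,v_{t-1}(a,b).\tag{2}$$
We set $\rho_1=0$. A confidence-width analysis would charge the larger quantity $\sqrt{v_{t-1}(A_t,B_t)}$, whose sum can reach $\sqrt{K|\mathcal B|T}$. The next lemma is what removes $|\mathcal B|$.

**Lemma 4.2.** *For every sequence of plays, $\sum_{t\le T}\rho_t(A_t)\le C\sqrt{KT}\log^2T$.*

Appendix C proves the lemma and the theorem. Appendix D treats general priors.

## 5 Applications to self-play

**Corollary 5.1.** *Let all players use TFP, with independent posterior draws.*

*(a) Fix any finite game, and let the players have nonsingular Gaussian priors and independent noise. Almost surely, the empirical distribution of play converges to the set of coarse correlated equilibria.*

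*(b) If, in addition, the players' payoff arrays are drawn independently from the standard prior that they use, then a player with $K$ actions has Bayesian regret $\tilde O(\sqrt{KT})$. The bound does not depend on the number of players.*

*(c) Consider a zero-sum game drawn from the standard prior, in which both players use that prior and observe $Y_t$. The empirical strategies have expected duality gap $\tilde O\big(\sqrt{(K+|\mathcal B|)/T}\big)$.*

*Proof.* A player's average regret equals her largest gain from a fixed deviation under the empirical distribution. Hence (a) follows from Theorem 3.3(a). In (b), the other players' payoffs and noise are private randomness of an uninformed opponent, so Theorem 3.4(a) applies. In (c), both players are uninformed, and their two regrets add up to $T$ times the duality gap. ∎

In a random $K\times K$ game, duality gap $\varepsilon$ thus takes $\tilde O(K/\varepsilon^2)$ rounds. The bound for OTS gives $\tilde O(K^2/\varepsilon^2)$.

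## 6 Conclusions

Posterior sampling is no-regret in unknown games when each sample is applied to the whole history. With independent entries and uninformed opponents, it is optimal for any number of players and polynomially better than per-round optimism. Against informed opponents it remains consistent, but its average regret decays only logarithmically. We do not know which non-Gaussian priors give Hannan consistency, or how fast self-play converges in a fixed general-sum game.

## Impact statement

This work is theoretical. Remark 3.6 is relevant to deployment, since a small Bayesian regret can hide large losses against a knowledgeable adversary.

# Appendix

## A Failure analysis for imagined rewards in Section 3.2

### A.1 Proof of Proposition 3.1

Drop the column index and let $\bar r=\mathbb E\,\psi(\max_{j\le M}Z_j)<1$, where the $Z_j$ are independent standard normals. Fix $\theta$ with $\max(\bar r,0)<\theta(2)<\theta(1)<1$. Such $\theta$ have positive prior probability.

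Consider the run in which action 2 is forced in every round, and put $D_t=\tilde r_t(1)-\tilde r_t(2)$. After round 1, the regret vector of RM is $(D_1/2,-D_1/2)$. Each later round with all weight on action 2 adds $(D_t,0)$. The actual run therefore equals the forced run if
$$A_1=2,\qquad D_1<0,\qquad\sum_{s=2}^tD_s\le0\ \text{ for all }t.\tag{3}$$

Condition on the rewards of the forced run. The $D_t$ are then independent with bounded variances, and each is negative with positive probability. For almost every reward sequence, $\mathbb ED_t\to\bar r-\theta(2)<0$. The partial sums then tend to $-\infty$ almost surely, so they attain a maximum.

Hence, for some $t_0\ge1$, the event that $\sum_{t_0<s\le t}D_s\le0$ for all $t>t_0$ has positive probability. It is independent of the event $\{A_1=2,\ D_1<0,\dots,D_{t_0}<0\}$. So (3) has positive probability, and on (3) we have $R_T=(\theta(1)-\theta(2))T$. Against a constant column $R_T\ge0$ always, and averaging over $\theta$ finishes the proof. ∎

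### A.2 Proof of Proposition 3.2

Suppose the prior is standard and Bob plays i.i.d. uniformly on $m$ columns. The variables $z_a=m^{-1/2}\sum_{b\le m}\theta(a,b)$ are i.i.d. $N(0,1)$. Since $B_t$ is independent of $(\theta,A_t)$, every learner satisfies
$$\mathbb E\,\theta(A_t,B_t)=\frac{\mathbb Ez_{A_t}}{\sqrt m},\qquad\mathbb ER_T\ge\frac1{\sqrt m}\,\mathbb E\sum_{t\le T}\big(\max_az_a-z_{A_t}\big).\tag{4}$$

Now take $K=2$ and $m=\lceil\sqrt T\rceil$, and let $n(a)$ be the total number of plays of row $a$. We have $\sum_t\sqrt{v_{t-1}(A_t,B_t)}\le2\sqrt{2mT}$, and so
$$\mathbb E\sum_t\tilde r_t(A_t)\le T/\sqrt m+2\beta_T\sqrt{2mT}\le C\beta_T\sqrt{mT}.$$
For a fixed row, $\mathbb E\mu_{t-1}(a,B_t)=0$. Jensen's inequality over the uniform column $B_t$ gives
$$\mathbb E\sum_t\tilde r_t(a)\ge\frac{\beta_TT}4\,\mathbb E\sqrt{\frac m{m+n(a)}}.$$

The assumed regret bound $T^{3/4}\le\sqrt{mT}$ now yields $\mathbb E(m+n(a))^{-1/2}\le C/\sqrt T$ for both rows. Up to a factor 2, the same holds for $\nu=\min_an(a)$. By Jensen's inequality, $\mathbb E\nu\ge cT$ for large $T$. For a small constant $\delta$, (4) gives
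$$\sqrt m\,\mathbb ER_T\ge\mathbb E\big[|z_1-z_2|\,\nu\big]\ge\delta\big(\mathbb E\nu-T\,\mathbb P(|z_1-z_2|<\delta)\big)\ge cT.\qquad∎$$

## B Technical details for Theorem 3.3

In this appendix, constants may depend on $\theta$ and $\Pi$, including their dimensions. We may assume that $T$ is large. We realize the noise by giving each entry its own i.i.d. sequence, and write $S_t(i)$ for the total noise observed at entry $i$ through round $t$.

### B.1 Posterior estimates

Let $J$ be the prior precision matrix, $D=J-I$, $V_t=\operatorname{diag}(v_t)$ and $\ell=\log\log T$. Then $\Pi_t=N(\mu_t,\Sigma_t)$, where
$$\Sigma_t=(V_t^{-1}+D)^{-1}=V_t+V_t(D\Sigma_tD-D)V_t,\qquad\mu_t-\theta=\Sigma_t\big(J(\mu_0-\theta)+S_t\big).$$
Since $cI\preceq J\preceq CI$, it follows that
$$cV_t\preceq\Sigma_t\preceq CV_t,\qquad|\Sigma_t(i,j)|\le v_t(i)\mathbf 1\{i=j\}+Cv_t(i)v_t(j).\tag{5}$$

A standard Gaussian random walk exceeds $x$ in absolute value within $n$ steps with probability at most $2e^{-x^2/2n}$. Apply this with $x=\sqrt{6\ell n}$ for each power of two $n\le2T$. With probability at least $1-C/\log^2T$, we obtain $|S_t(i)|\le\sqrt{12\ell\,n_t(i)}$ for all $i$ and all $t\le T$. By (5), at all these times
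$$|\mu_t(i)-\theta(i)|\le C_0\sqrt{\ell\,v_t(i)}\quad\text{for all }i.\tag{6}$$

**Lemma B.1.** *Let $U=C_1T\sqrt{\ell/\log T}$, with $C_1$ large enough. With probability at least $1-C/\log^2T$, for all $t\le T$ we have both (6) and*
$$N_t(b)\sqrt{v_t(a,b)}\le2U\quad\text{for all }a,b.\tag{7}$$

*Proof.* Fix $i=(a,b)$. Call round $t\le T$ *due* if $B_t=b$, (6) holds at time $t-1$, and $N_{t-1}(b)\sqrt{v_{t-1}(i)}\ge U$.

By (5), we can write $\tilde\theta_t=X+\kappa\sqrt{v_{t-1}(i)}\,Ze_i$. Here $\kappa>0$ is a constant, and $X$ is Gaussian with mean $\mu_{t-1}$ and independent of $Z$. In a due round, $\|X\|_\infty\le C_2\sqrt\ell$ with probability at least $1/2$. In that case Alice plays $a$ whenever $\kappa UZ>2C_2T\sqrt\ell$. For $C_1\ge4C_2/\kappa$, it suffices that $Z>\frac12\sqrt{\log T}$. Thus $p_t(a)\ge T^{-1/2}$ in every due round.

Suppose that (6) holds throughout and that (7) fails for $i$ at time $t$. Then $N_t(b)>2U$ and $n_t(i)<T^2/(4U^2)\le\log T$. Every round $s\le t$ with $B_s=b$ and $N_{s-1}(b)\ge N_t(b)/2$ is due. So there are at least $\lfloor U\rfloor$ due rounds, and $a$ is played at most $\log T$ times in the first $\lfloor U\rfloor$ of them. By the Chernoff supermartingale bound, this has probability at most
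$$\exp\big(\log T-\tfrac12\lfloor U\rfloor T^{-1/2}\big)\le1/T.\qquad∎$$

### B.2 Proof of part (a)

Call round $t$ *regular* if (6) and (7) hold at time $t-1$. We bound the three terms of Proposition 4.1, uniformly in $t\le T$, on the event of Lemma B.1. On that event every round is regular.

**Term (I).** Fix a regular round $t\ge2$ and draw $\vartheta\sim\Pi_{t-1}$. Let $L$ and $L'$ maximize $G_{t-1}^\vartheta$ and $G_t^\vartheta$. Then $L\sim p_t$, and
$$\Psi_t^--\Psi_{t-1}\le\mathbb E_\vartheta\,\vartheta(L',B_t).$$

By (5) and (6), outside an event of probability $T^{-2}$ we have $|\vartheta(i)-\theta(i)|\le C\sqrt{v_{t-1}(i)\log T}$ for all $i$. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt\ell/T$.

Outside that event, $\|\vartheta\|_\infty\le C\sqrt{\log T}$. So $L\ne L'$ requires two coordinates of $G_{t-1}^\vartheta$ to lie within $C\sqrt{\log T}$ of each other. By (5), their difference is Gaussian with variance at least
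$$c\sum_b\frac{N_{t-1}(b)^2}{1+N_{t-1}(b)}\ge\frac{c(t-1)}2.$$
This therefore has probability at most $C\sqrt{(\log T)/t}$, and
$$\Psi_t^--\Psi_{t-1}\le\sum_ap_t(a)\Big[\theta(a,B_t)+C\sqrt{v_{t-1}(a,B_t)\log T}\Big]+\frac{C\log T}{\sqrt t}.$$
The same inequality is trivial for $t=1$.

By Azuma's maximal inequality, with probability at least $1-1/T$, replacing each $p_t$-average by its value at $A_t$ changes every partial sum by at most $C\sqrt T\log T$. Also $\sum_t\sqrt{v_{t-1}(A_t,B_t)}\le C\sqrt T$. Hence $(I)\le C\sqrt T\log T$.

**Term (II).** Condition on $H_{t-1}$ and $i=(A_t,B_t)$ in a regular round, and put $k=n_t(i)$. The matrix $\Sigma_t$ is now determined, and
$$\mu_t=\mu_{t-1}+(Y_t-\mu_{t-1}(i))\,\Sigma_te_i.$$
Thus $\Psi_t=g(Y_t)$ for a convex function $g$ with Lipschitz constant at most
$$\lambda_t=\max_a\sum_bN_t(b)\,|\Sigma_t((a,b),i)|\le C\min\{T/k,\ U/\sqrt k\}.$$
The inequality uses (5), the bound $N_t(b)\sqrt{v_t(a,b)}\le2U+1$, and $U\le T$.

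Averaging $\Pi_t$ over the predictive law $N(\mu_{t-1}(i),1+\Sigma_{t-1}(i,i))$ of the observation returns $\Pi_{t-1}$. So $\Psi_t^-$ is the mean of $g$ under that law. Its variance is at least $1$, and convexity gives $\Psi_t^-\ge\mathbb Eg(\mu_{t-1}(i)+Z)$. The true observation has the law of $\theta(i)+Z$. By (6),
$$\mathbb E[\Psi_t\mid H_{t-1},i]-\Psi_t^-\le\lambda_t\,|\theta(i)-\mu_{t-1}(i)|\le C\lambda_t\sqrt{\ell/k}.$$

Each pair $(i,k)$ occurs at most once. Splitting the sums at $k=T^2/U^2\le\log T$ gives
$$\sum_k\min\{Tk^{-3/2},U/k\}\le C\ell U,\qquad\sum_k\min\{T^2/k^2,U^2/k\}\le C\ell U^2.$$
By the first bound, the total drift is at most $C\ell^{3/2}U$.

By Gaussian concentration, the centered variable $g(Y_t)$ is sub-Gaussian with variance proxy $\lambda_t^2$. By the second bound, these proxies sum to at most $C\ell U^2$ over regular rounds. The corresponding martingale therefore stays below $C\ell U$ with probability at least $1-e^{-2\ell}=1-1/\log^2T$. Hence $(II)\le C\ell^{3/2}U$.

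**Term (III).** Jensen's inequality gives $\Psi_t\ge\max_aG_t^{\mu_t}(a)$. By (6) and (7), $(III)\le C\sqrt\ell\,U$.

The three terms total at most $C\ell^{3/2}U=CT\ell^2/\sqrt{\log T}$. The failure probabilities $C/\log^2T$ are summable along $T=2^j$, so the Borel–Cantelli lemma gives Hannan consistency. ∎

### B.3 Proof of part (b)

Call the two columns 1 and 2, with best responses $a_1\ne a_2$. Put $\Delta_a=\theta(a_1,1)-\theta(a,1)$. Choose $\alpha\in(0,1)$ so that $a_2$ uniquely maximizes $\alpha\theta(\cdot,1)+(1-\alpha)\theta(\cdot,2)$. Bob begins with $\tau=\lfloor\alpha T\rfloor$ plays of column 1.

**Step 1 (The first phase).** Against column 1 repeated forever, TFP is ordinary TS. Almost surely,
$$n_t(a_1,1)\sim t,\qquad n_t(a,1)\sim2\Delta_a^{-2}\log t\quad(a\ne a_1).\tag{8}$$
This is known (Fan and Glynn, 2022), and we include a short proof.

Let $y_t=\sum_{s\le t}p_s(a)$. By Lévy's conditional Borel–Cantelli lemma, $n_t(a,1)\sim y_t$ whenever $y_t\to\infty$. The posterior means are almost surely bounded, so a row played finitely often would keep $p_t(a)$ bounded away from zero, a contradiction. Hence all rows are played infinitely often, the posterior concentrates, and $p_t(a_1)\to1$. This gives the first claim.

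For $a\ne a_1$ and any $\varepsilon>0$, eventually
$$\tfrac12\Pi_t\big(\vartheta(a,1)>\theta(a_1,1)+\varepsilon\big)\le p_{t+1}(a)\le\Pi_t\big(\vartheta(a,1)>\vartheta(a_1,1)\big).$$
Since $n_t(a,1)=o(n_t(a_1,1))$, Gaussian tail estimates give $y_{t+1}-y_t=\exp(-(\Delta_a^2/2+o(1))y_t)$. The increments of $e^{\kappa y_t}$ therefore tend to infinity for $\kappa>\Delta_a^2/2$, and to zero for $0<\kappa<\Delta_a^2/2$. This proves (8).

Anscombe's theorem (1952) states that the central limit theorem for an i.i.d. sum also holds at a random index whose ratio to a divergent deterministic sequence tends to 1 in probability. Apply it to each entry of column 1, using $\theta-\mu_\tau=(\theta-S_\tau)v_\tau$. In particular, $\sqrt{\log T}\,(\theta-\mu_\tau)(a_2,1)$ converges in law to $N(0,\Delta_{a_2}^2/2)$. So the event $F$ defined by the following conditions has probability at least $c$:

- $(\theta-\mu_\tau)(a_2,1)\ge1/\sqrt{\log T}$;
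- $|(\theta-\mu_\tau)(a_1,1)|\le T^{-1/3}$;
- $|(\theta-\mu_\tau)(a,1)|\le(\log T)^{-1/3}$ and $n_\tau(a,1)\ge c\log T$ for every $a$.

Outside $F$, Bob stays with column 1, and $R_T\ge0$. On $F$, he plays column 2 in all remaining rounds. From now on we condition on a history $H_\tau$ in $F$.

**Step 2 (Alice follows her frozen beliefs).** The posterior of column 1 no longer changes. In round $t=\tau+k+1$, Alice draws columns $u$ and $u'$ independently and maximizes the score $\tau u(a)+ku'(a)$. Define
$$h_u(k)=\max_a\big(\tau u(a)+k\theta(a,2)\big),\qquad h(k)=\mathbb E_uh_u(k),$$
and let $a^*$ attain the first maximum. Call the round *good* if
$$\tau u(A_t)+k\theta(A_t,2)\ge h_u(k)-2T^{4/5}.$$
We claim that the expected number of other rounds is $O(T^{1-c})$. The proof uses the saturation argument of Agrawal and Goyal (2013).

Call row $a$ *saturated* once $n_{t-1}(a,2)\ge\sqrt T$. Unsaturated rows are played at most $K\lceil\sqrt T\rceil$ times in this phase. By the maximal inequality of Section B.1, with probability $1-O(T^{-c})$ we have in every round
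$$|(\mu_{t-1}-\theta)(a,2)|\le\tfrac12\sqrt{v_{t-1}(a,2)\log T}\quad\text{for all }a.\tag{9}$$

Consider a round in which (9) holds. With probability at least $1-1/T$, every saturated row has $|u'(a)-\theta(a,2)|\le T^{-1/5}$. Suppose that this happens, that the round is not good, and that $A_t$ is saturated. Then all scores are below $h_u(k)-T^{4/5}$. This implies the following event $Q$: row $a^*$ is unsaturated, and every saturated row scores below $h_u(k)$.

The event $Q$ depends only on $u$ and the saturated coordinates of $u'$. Given these, on $Q$, (9) implies that $u'(a^*)\ge\theta(a^*,2)$ with probability at least $T^{-1/4}$. In that case an unsaturated row is played. So the expected number of rounds with both (9) and $Q$ is at most $T^{1/4}K\lceil\sqrt T\rceil$. This proves the claim.

**Step 3 (Putting it together).** Let $w=\lceil T^{9/10}\rceil$. Since $h_u(k+w)\ge\tau u(A_t)+(k+w)\theta(A_t,2)$, every good round satisfies
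$$\theta(A_t,2)\le\frac{h_u(k+w)-h_u(k)}w+2T^{-1/10}.$$
In the other rounds this holds up to an additive constant, because $h_u$ is $\|\theta\|_\infty$-Lipschitz. Take expectations and telescope. Alice's expected payoff in the second phase is at most
$$h(T-\tau)-h(0)+O(T^{1-c}).$$
Her payoff in the first phase is at most $\tau\theta(a_1,1)\le h(0)+T^{2/3}$.

In the maximum defining $h_u(T-\tau)$, the mean of row $a_2$ exceeds every other mean by $cT$, and all variances are $O(T^2/\log T)$. The inequality $(x-y)^+\le x^2/(4y)$, valid for $y>0$, gives
$$h(T-\tau)\le\tau\mu_\tau(a_2,1)+(T-\tau)\theta(a_2,2)+O\Big(\frac T{\log T}\Big)\le G_T(a_2)-\frac\tau{\sqrt{\log T}}+O\Big(\frac T{\log T}\Big).$$
Thus $\mathbb E[R_T\mid H_\tau]\ge\tau/\sqrt{\log T}-O(T/\log T)$ on $F$, which proves (b).

If Bob switches whether or not $F$ occurs, the same estimate bounds $\mathbb ER_T^+$ from below. This is the claim in Remark 3.6. ∎

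## C Technical details for Theorem 3.4

### C.1 Proof of Lemma 4.2

Fix a row $a$, played in rounds $t_1<\dots<t_k$. Put
$$\mathcal S_j=\{B_{t_1},\dots,B_{t_j}\},\qquad W_j=\sum_{b\in\mathcal S_j}N_{t_j-1}(b)\le T.$$
If $W_j=0$, then $\rho_{t_j}(a)=0$. Otherwise, Cauchy–Schwarz gives
$$W_j^2\le s_{t_j}(a)^2\sum_{b\in\mathcal S_j}\big(1+n_{t_j-1}(a,b)\big)\le2k\,s_{t_j}(a)^2,$$
and so
$$\rho_{t_j}(a)\le\sqrt{2k}\;\frac{N_{t_j-1}(B_{t_j})\,v_{t_j-1}(a,B_{t_j})}{W_j}.$$

Group the indices $j$ by the integer $r$ with $2^r\le W_j<2^{r+1}$, and let $j^*$ be the last index of a group. For each column $b$, successive plays of $(a,b)$ have $v=1,\frac12,\frac13,\dots$. The numerators in the group therefore sum to at most
$$(1+\log T)\sum_{b\in\mathcal S_{j^*}}N_{t_{j^*}-1}(b)\le2^{r+1}(1+\log T).$$
There are at most $1+\log_2T$ groups, so row $a$ contributes at most $C\sqrt k\log^2T$. The play counts $k$ of the rows add up to $T$, and Cauchy–Schwarz finishes the proof. ∎

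### C.2 Proof of part (a)

Let $\beta=2\sqrt{\log(KT)}$, and let $L_t$ maximize $G_t$. Since $\max G_t-\max G_{t-1}\le\theta(L_t,B_t)$, and round 1 costs at most $C\beta$ in expectation,
$$\mathbb ER_T\le C\beta+\sum_{t=2}^T\mathbb E\big[\theta(L_t,B_t)-\theta(L_{t-1},B_t)\big]+\sum_{t=2}^T\mathbb E\big[\theta(L_{t-1},B_t)-\theta(A_t,B_t)\big].$$

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $(H_{t-1},B_t)$. Under this conditioning, the variables
$$Z_a=\big(G_{t-1}(a)-\mathbb E_tG_{t-1}(a)\big)/s_t(a)$$
are independent standard normals. Moreover $s_t(a)^2\ge(t-1)/2$.

**Step 1 (Matching the leader).** Gaussian regression gives
$$\mathbb E_t\big[\theta(a,B_t)\mid(Z_{a'})_{a'}\big]=\mu_{t-1}(a,B_t)+\rho_t(a)Z_a,\qquad0\le\rho_t(a)\le1.$$
The leader $L_{t-1}$ is a function of the $Z_a$. The action $A_t$ has the same conditional law and is conditionally independent of $\theta$. Hence
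$$\mathbb E_t\big[\theta(L_{t-1},B_t)-\theta(A_t,B_t)\big]=\mathbb E_t\big[\rho_t(L_{t-1})Z_{L_{t-1}}\big]\le\beta\,\mathbb E_t\rho_t(A_t)+K\,\mathbb E(Z-\beta)^+.$$
The last term is at most $1/T$. By Lemma 4.2, the second sum is at most $C\beta\sqrt{KT}\log^2T$.

**Step 2 (The leader is stable).** Let $\Gamma_t$ be the gap between the two largest coordinates of $G_{t-1}$. Given the other rows, there is a threshold $z$ such that row $a$ leads exactly when $Z_a>z$. It leads by at most $x$ exactly when $z<Z_a\le z+x/s_t(a)$.

On $[z,\infty)$, the standard normal density is at most $\mathbb E[Z^+;Z>z]$. Summing over the rows gives
$$\mathbb P_t(\Gamma_t\le x)\le x\sqrt{\frac2{t-1}}\;\mathbb E_tZ_{L_{t-1}}^+\le\frac{C\beta x}{\sqrt t}.$$

Let $X$ be the largest value of $|\theta-\mu_0|$ over the columns played through round $T$. When a column is first played, its conditional law is still the prior. At most $T$ columns are played, so
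$$\mathbb E[2+2X;\,X>\beta]\le KT\,\mathbb E\big[2+2|Z|;\,|Z|>\beta\big]\le C/T.$$

The $t$-th term of the first sum is always at most $2+2X$. If $X\le\beta$, it vanishes unless $\Gamma_t\le2+2\beta$. Its expectation is thus at most $C\beta^3/\sqrt t+C/T$, and the first sum is at most $C\beta^3\sqrt T$. Together with Step 1, this proves (a). ∎

### C.3 Proof of part (b)

Let Bob play uniformly on $m=\lceil C_0T(\log K)/K\rceil$ columns, and use (4). The residuals $\theta(a,b)-z_a/\sqrt m$ are independent of $z$. Revealing them to Alice leaves a $K$-armed bandit with means $z_a/\sqrt m$ and unit Gaussian noise. Let $n(a)$ count the plays of arm $a$.

Define $q\ge0$ by $\mathbb P(Z>q)=1/K$, and put $\delta=1/(1+q)\ge c/\sqrt{\log K}$. Consider the disjoint events
$$E_a=\{z_a\in[q+\delta,q+2\delta],\ \ z_{a'}\le q\text{ for all }a'\ne a\}.$$
They have a common probability, which is at least $c/K$ by the Mills ratio bound. Let $P_a$ be the law of the history given $E_a$. Let $Q$ be its law given $\{\max_az_a\le q\}$, an event of probability at least $1/4$.

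Couple the two conditional priors so that they differ only in coordinate $a$. Convexity and the chain rule for relative entropy give
$$\sum_a\mathrm{KL}(Q\|P_a)\le\frac1{2m}\,\mathbb E\Big[\sum_a(q+2-z_a)^2n(a)\,\Big|\,\max_az_a\le q\Big]\le\frac{CT\log K}m.$$
This is at most $K/8$ when $C_0$ is large. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_a\mathbb E_{P_a}n(a)\le\frac TK+\frac T4\le\frac{3T}4.$$
On $E_a$, each play of another arm adds at least $\delta/\sqrt m$ to the right side of (4). Therefore $\mathbb ER_T\ge c\delta T/\sqrt m\ge c\sqrt{KT}/\log K$. ∎

## D Technical details for Theorem 3.5

Let $R_T^{\mathrm{full}}$ be the regret of the mixed strategies $x_t^\theta$, that is, of Hedge run on the true payoffs. Given $(H_{t-1},B_t)$, the matrices $\theta$ and $\tilde\theta_t$ are i.i.d. Writing $\operatorname{Cov}_t$ for the conditional covariance, we obtain
$$\mathbb ER_T=\mathbb ER_T^{\mathrm{full}}+\sum_t\mathbb E\,\epsilon_t,\qquad\epsilon_t=\sum_a\operatorname{Cov}_t\big(x_t^\theta(a),\theta(a,B_t)\big).\tag{10}$$

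### D.1 Independent columns

The columns remain independent under the posterior. Draw $\vartheta\sim\Pi_{t-1}$, and obtain $\vartheta'$ by redrawing column $B_t$. Put $x=x_t^\vartheta$, $x'=x_t^{\vartheta'}$, $\delta=(\vartheta-\vartheta')(\cdot,B_t)$ and $\Lambda=\langle x-x',\delta\rangle$. Then $\epsilon_t=\frac12\mathbb E_t\Lambda$.

With $N=N_{t-1}(B_t)$, we have
$$\eta N\Lambda=\sum_a(x_a-x_a')\log\frac{x_a}{x_a'}\ge2\sum_a\frac{(x_a-x_a')^2}{x_a+x_a'}.$$
Cauchy–Schwarz then gives $\Lambda\le\frac{\eta N}2\sum_a(x_a+x_a')\delta_a^2$. By symmetry,
$$\epsilon_t\le\frac{\eta N}2\,\mathbb E_t\big[(\tilde\theta_t-\theta)(A_t,B_t)^2\big].$$

Say that a matrix *fits* $H_{t-1}$ if every entry sampled $n\ge1$ times is within $\sqrt{8(\log T)/n}$ of its empirical mean. At most $T$ entries are ever sampled. A union bound over their order of first appearance and over $n$ shows that $\theta$ fits with probability at least $1-2T^{-2}$. The same holds for $\tilde\theta_t$, which has the same joint law with $H_{t-1}$. This device is due to Russo and Van Roy (2014).

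If both matrices fit, the squared error is at most $Cv_{t-1}(A_t,B_t)\log T$. The remaining cases contribute at most $C\eta$ in total. Finally,
$$\sum_tN_{t-1}(B_t)\,v_{t-1}(A_t,B_t)\le\sum_{a,b}N_T(b)(1+\log T)=KT(1+\log T).$$
So $\mathbb ER_T\le(\log K)/\eta+C\eta KT\log^2T$, and optimizing $\eta$ proves (a). ∎

### D.2 Arbitrary priors

We combine the information ratio of Russo and Van Roy (2016) with a leader that rarely switches, as in Kalai and Vempala (2005).

Draw standard Gumbel variables $(g_a)$ once, independently of everything else. Put $L_t=\arg\max_a(\eta G_{t-1}(a)+g_a)$. Given $(\theta,H_T)$, the law of $L_t$ is $x_t^\theta$, and row $a$ leads by more than $2\eta$ with probability at least $e^{-2\eta}x_t^\theta(a)$. Thus $\mathbb P(L_{t+1}\ne L_t)\le2\eta$. For $\eta\le1/4$, Fano's inequality bounds the entropy of the whole path:
$$\operatorname{Ent}(L_{1:T})\le\log K+2\eta T\log\frac{eK}{2\eta}.$$

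We have $\epsilon_t=\sum_ap_t(a)d_a$, where $d_a=\mathbb E_t[\theta(a,B_t)\mid L_t=a]-\mathbb E_t\theta(a,B_t)$. The noisy reward of $a$ is sub-Gaussian with variance proxy 2. So the relative entropy of its law given $L_t=a$, with respect to its law without that condition, is at least $d_a^2/4$.

Conditionally on $(H_{t-1},B_t)$, the action $A_t\sim p_t$ is independent of $(\theta,L_t)$. Hence
$$I(L_t;Y_t\mid H_{t-1},A_t,B_t)\ge\frac14\,\mathbb E\sum_ap_t(a)^2d_a^2\ge\frac{\mathbb E\,\epsilon_t^2}{4K}.$$
Replacing $L_t$ by $L_{1:T}$ can only increase the left side. By the chain rule, these terms sum to at most $\operatorname{Ent}(L_{1:T})$. Therefore
$$\sum_t\mathbb E\,\epsilon_t\le2\sqrt{KT\operatorname{Ent}(L_{1:T})}.$$
Taking $\eta=\frac14(KT^2)^{-1/3}$ in (10) proves (b). ∎

### D.3 Tightness of the exponent

Call the rows 0 and 1, and let row 0 always pay zero. Put $\eta_0=T^{-2/3}\log^{1/3}T$.

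If $\eta\le\eta_0$, let row 1 be known to pay 1. The regret is then $\sum_t(1+e^{\eta(t-1)})^{-1}\ge c/\eta_0$, as required.

Now let $\eta>\eta_0$. Let $W=r^2$ be the smallest even square with $W\ge10(\log T)/\eta_0$. Bob plays $\lfloor T/(7W)\rfloor$ cycles, followed by columns that pay zero. Each cycle uses its own columns and its own uniform random sign $\omega$. Within a cycle, row 1 pays as follows.

| Phase | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Length | $2W$ | $W$ | $2W$ | $W$ | $W+r/2$ |
| Payoff | $-1$ | $\omega$ | $1$ | $\omega/(2r)$ | $-\omega$ |

Each cycle sums to zero, so $x_t^\theta$ depends only on the current sign. Let $x^+\ge x^-$ be its weights on row 1 for $\omega=\pm1$, and let $\pi$ be the posterior probability of $\omega=1$. In a round with payoff $\kappa\omega$,
$$\epsilon_t=2\kappa\,\pi(1-\pi)(x^+-x^-).$$
In phases 1 and 3 we have $\epsilon_t=0$, and in phase 2 we have $\epsilon_t\ge0$.

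**Phase 4.** Throughout phase 2, $G_{t-1}(1)\le-W$ for both signs. The expected number of plays of row 1 in that phase is thus at most $We^{-\eta W}\le T^{-9}$. Until the end of phase 4, the laws of the history under the two signs therefore have relative entropy at most $2T^{-9}+1/2$.

Their total variation distance equals $\mathbb E|2\pi-1|$, and by Pinsker's inequality it is at most $0.51$. Hence $\mathbb E\,\pi(1-\pi)\ge1/10$. In phase 4 we also have $x^+-x^-\ge1/2$. This phase contributes at least $r/20$ to $\sum_t\mathbb E\,\epsilon_t$.

**Phase 5.** Put $y_t=\sqrt{\pi(1-\pi)}$, so that $\epsilon_t\ge-2y_t^2$. Here $x^+\ge1/2$, and row 1 is played with probability at least $\pi/2\ge y_t^2/2$. Such a play multiplies $y_t$, in conditional expectation, by $e^{-1/2}$. This factor is the Hellinger affinity of $N(1,1)$ and $N(-1,1)$.

Thus $\mathbb E_ty_{t+1}\le y_t-cy_t^3$, and $\sum\mathbb Ey_t^3\le C$ over the phase. Hölder's inequality gives $\sum\mathbb Ey_t^2\le CW^{1/3}$.

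For large $T$, each cycle therefore contributes at least $\sqrt W/20-CW^{1/3}\ge\sqrt W/40$. Since $R_T^{\mathrm{full}}\ge0$, (10) gives
$$\mathbb ER_T\ge cT/\sqrt W\ge cT^{2/3}/\log^{1/3}T.$$
This proves (c). ∎

### D.4 Structured Gaussian priors

Let $\sigma_t(a)$ be the standard deviation of $\theta(a,B_t)$ under $\Pi_{t-1}$, and let $Z_a$ be the standardized value of that entry. Draw $L\sim x_t^\theta$, so that $L$ has conditional law $p_t$. Then
$$\epsilon_t=\mathbb E_t[\sigma_t(L)Z_L]\le\sqrt{\mathbb E_t\sigma_t(A_t)^2\;\mathbb E_t\max_aZ_a^2}\le C\sqrt{\log K\;\mathbb E_t\sigma_t(A_t)^2}.$$
The maximum information gain $\gamma_T$ is the largest value of $\frac12\sum_{t\le T}\log(1+\sigma_t(A_t)^2)$ over sequences of plays (Srinivas et al., 2010). Since $\sigma_t\le1$, we have $\sum_t\sigma_t(A_t)^2\le C\gamma_T$. Cauchy–Schwarz and (10) prove (d). ∎
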